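# The Number of Facets in Quadratic Optimisation with Finite Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Galli and Letchford studied the convex hull of the points $(x,xx^T)$, where each variable $x_i$ is confined to a given domain. If the domains are finite, this hull is a polytope. We ask how many facets it can have when the number $n$ of variables is fixed, each domain has $k$ elements, and $k$ tends to infinity. The answer depends strongly on how the elements are spaced. The largest possible number is $k^{\alpha n^3+O(n^2)}$, where $\alpha=(4-\sqrt2)/12\approx0.215$. (The Upper Bound Theorem would give $1/4$ in place of $\alpha$.) The smallest possible number is $k^{n^2+O(n)}$, and equally spaced domains have this rate of growth. Our worst-case construction uses interference alignment, a technique from information theory.

**Keywords:** mixed-integer nonlinear programming, polyhedral combinatorics, upper bound theorem

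## 1 Introduction

Variables in quadratic models must often be chosen from a list of admissible values, such as catalogue sizes or quantisation levels. Buchheim and Wiegele [5] treated such restrictions through the problem

$$\min\big\{q(x):\ x_i\in D_i\ \ (i=1,\dots,n)\big\},$$

where $q$ is quadratic and each *domain* $D_i\subseteq\mathbb R$ is closed. Galli and Letchford [13] studied the associated convex set. Write

$$S=D_1\times\cdots\times D_n,\qquad \nu(x)=\big(x,\ (x_ix_j)_{1\le i\le j\le n}\big).$$

Their set, denoted by $C$, is the closed convex hull of $\nu(S)$. They showed that it is a polytope exactly when all domains are finite, and they gave several ways to generate facets.

Those constructions look much the same for all finite domains, which suggests a question. *Once the sizes of the domains are fixed, how much can the number of facets depend on the values in them?* For $n=1$ it does not depend on them at all, since $k\ge3$ values always give a $k$-gon.

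We answer the question for fixed $n$ and domains of a common size $k\to\infty$, finding the leading term of the exponent at both extremes.

- The largest possible number of facets is $k^{\alpha n^3+O(n^2)}$, where $\alpha=(4-\sqrt2)/12$. This growth occurs even when all variables share one domain of integers (Theorems 1 and 2, and Corollary 1).
- The smallest possible number is $k^{n^2+O(n)}$. All domains give $\Omega(k^{(n-1)^2})$ facets, and equally spaced ones give $O(k^{n^2+2n})$ (Theorem 3 and Proposition 1).
- The inequalities considered in [13] supply $O(k^{n^2})$ facets in total. For $n\ge6$, this can be a vanishing fraction of all facets (Proposition 3 and Corollary 3).

Section 2 recalls earlier work and Section 3 collects some preliminaries. Sections 4 and 5 treat the largest and smallest numbers of facets, respectively. Section 6 compares the bounds, and Section 7 lists some remaining questions.

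We write $f(P)$ for the number of facets of a polytope $P$. A *quadratic* is a polynomial of degree at most two. We set $d_m=m(m+3)/2$ and $d=d_n$, so that $C\subset\mathbb R^d$. Unless stated otherwise, $|D_i|=k\ge3$ for all $i$. Constants hidden in front of a power of $k$ may depend on $n$, but not on the domains. Those in the terms $O(n)$ and $O(n^2)$ in exponents are absolute, with $k$ understood to be large in terms of $n$.

## 2 Literature Review

We first recall the known inequalities for $C$, then results on counting facets, and finally two tools from other areas.

### 2.1 Valid inequalities

Valid linear inequalities for $C$ correspond to quadratics that are non-negative on $S$, and we write them in that form. The *psd* inequalities are $(v^Tx-s)^2\ge0$. The *gap* inequalities of Galli *et al.* [12] are

$$(v^Tx-s)(v^Tx-s')\ge0, \tag{1}$$

where $s<s'$ and $v^Tx$ takes no value in $(s,s')$ on $S$. For integer variables, integral $v$ and $s$, and $s'=s+1$, they are the *split* inequalities of Burer & Letchford [6].

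Besides these and the McCormick inequalities, Galli & Letchford [13] considered two families derived from the Boolean quadric polytope [19]. *Stretched* inequalities are obtained by mapping $0$ and $1$ to the extreme elements of each domain. *Internal* inequalities have the form

$$q(x)+\sum_{i\in M}\delta_i(x_i-s_i)(x_i-s_i')\ge0. \tag{2}$$

Here $M\subseteq\{1,\dots,n\}$, the values $s_i<s_i'$ are consecutive in $D_i$, and $q$ comes from a facet of the Boolean quadric polytope by mapping $0$ and $1$ to $s_i$ and $s_i'$.

### 2.2 Counting facets

McMullen's Upper Bound Theorem [17] gives

$$f(C)=O\big(k^{n\lfloor d/2\rfloor}\big), \tag{3}$$

an exponent of $n^3/4+O(n^2)$. We know of no better bound in the literature for general domains. Seidel [20] gave a short proof of the asymptotic form of McMullen's theorem, and we reuse his argument.

For lattice polytopes, face numbers can be bounded in terms of volume [2, 3]. For 0/1 polytopes of growing dimension, see [10] and the recent construction in [8]. Leroux & Rademacher [15] studied the neighbourliness of polynomial lifts of point sets in general position. De Carufel *et al.* [9] studied subsets of Cartesian products in convex position.

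The work closest to ours in method concerns Minkowski sums, for which an upper bound theorem is proved in [1]. Weibel [21] showed that a face of a sum of many polytopes has a witness involving only a few summands. Lemma 2 below applies an idea of this kind recursively. The lower bounds in [11, 14] place convex curves in nearly independent directions, as does our Lemma 3. In those papers the vertices can be placed freely, whereas we may use only $k$ values in each coordinate.

### 2.3 Two tools

Beck [4] proved the following (see also [16]). For each $m$ there are $\beta,\gamma>0$ such that any finite set $X\subset\mathbb R^m$ either has at least $\beta|X|$ points on one hyperplane or spans at least $\gamma|X|^m$ hyperplanes. A hyperplane contains at most $k^{m-1}$ points of a product of $m$ sets of size $k$. Hence such a product spans $\Omega(k^{m^2})$ hyperplanes.

*Interference alignment* was developed for communication channels by Cadambe & Jafar [7], and in a real-number form by Motahari *et al.* [18]. We borrow its central device: a suitable set of polynomials in some given numbers grows very little when multiplied by those numbers. This is the basis of Lemma 4.

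## 3 Preliminaries

If all domains have at least three elements, then $C$ is full-dimensional [13, Proposition 2]. A non-zero valid quadratic then defines a facet if and only if every quadratic that vanishes at its zeros in $S$ is a multiple of it. Also, every valid quadratic is a non-negative combination of facet-defining ones.

Scaling or translating a domain does not change $f(C)$ [13, Lemma 1]. If $F$ is a face of a polytope $P$, then $f(F)\le f(P)$, since each facet of $F$ is the intersection of $F$ with a facet of $P$. We need one more standard fact.

**Lemma 1** *Let $P$ be a full-dimensional polytope, given as the convex hull of a finite list of points, possibly with repetitions. Moving the points by sufficiently small amounts does not decrease the number of facets.*

**Proof.** Place the origin in the interior of $P$. Suppose that some sequence of perturbations converges to $P$, each with fewer than $f(P)$ facets. Their polars are eventually uniformly bounded, and converge to the polar of $P$. Each is the convex hull of $f(P)-1$ points. By passing to a subsequence, we see that the polar of $P$ is too, a contradiction. □

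## 4 The Largest Number of Facets

Subsection 4.1 proves the upper bound. Subsections 4.2 to 4.4 develop the three ingredients of the lower bound, and Subsection 4.5 assembles them.

### 4.1 An upper bound

The bound (3) uses only the fact that $|S|=k^n$. To exploit the product structure, we will reveal the points on a face one coordinate at a time. Define

$$t=\lfloor d/2\rfloor,\qquad p_s=d-d_{n-s},\qquad \mu_n=\sum_{s=1}^n\min\{t,p_s\}.$$

Note that $p_s$ is the number of monomials of degree one or two that involve at least one of $x_1,\dots,x_s$.

We break ties with a function $h:S\to\mathbb R$ satisfying the following condition:

(G) for every quadratic $q$, the function $q+h$ takes each value at most $d+1$ times on $S$.

**Definition 1** *For $0\le s\le n$, the "$s$-fibre" of $x\in S$ is the set of points of $S$ that agree with $x$ in coordinates $s+1,\dots,n$. A list of points of $S$ is "$s$-optimal" if there is a single quadratic $q$ such that each point in the list minimises $q+h$ over its own $s$-fibre.*

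**Lemma 2** *Suppose that (G) holds. Let $F_1,\dots,F_m$ be $s$-fibres, not necessarily distinct, with $m\le t$. The number of $s$-optimal lists in $F_1\times\cdots\times F_m$ is at most*

$$\prod_{i=1}^s (2d+2)^t\,k^{\min\{t,p_i\}}.$$

**Proof.** We use induction on $s$. For $s=0$, each fibre is a single point.

Let $s\ge1$. Monomials that involve none of $x_1,\dots,x_s$ are constant on every $s$-fibre. We can therefore omit them, and regard $q$ as a vector in $\mathbb R^{p_s}$. For $x\in S$, let $\Pi(x)\subseteq\mathbb R^{p_s}$ be the polyhedron of those $q$ for which $x$ minimises $q+h$ over its $s$-fibre.

Given an $s$-optimal list $(x^1,\dots,x^m)$, let $q^*$ be the point of least Euclidean norm in $\bigcap_j\Pi(x^j)$. By the optimality conditions, $q^*$ is a non-negative combination of inward normals of active constraints. By Carathéodory's theorem, at most $p_s$ of these are needed. So there is a set $J\subseteq\{1,\dots,m\}$, with $|J|\le\min\{t,p_s\}$, such that $q^*$ is also the point of least norm in $\bigcap_{j\in J}\Pi(x^j)$.

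The list can now be specified in four steps.

1. Choose $J$, in at most $2^t$ ways.
2. Choose the coordinates $x^j_s$ for $j\in J$, in at most $k^{\min\{t,p_s\}}$ ways. This fixes the $(s-1)$-fibres of those points.
3. Choose the sublist $(x^j)_{j\in J}$. It is $(s-1)$-optimal, so the induction hypothesis bounds the number of choices. The sublist determines $q^*$.
4. Choose each remaining point among the minimisers of $q^*+h$ on its fibre. By (G), there are at most $(d+1)^t$ ways to do this.

Multiplying these numbers gives the result. □

**Theorem 1** *For all domains of size $k$, we have $f(C)=O(k^{\mu_n})$.*

**Proof.** Let $\bar\nu$ be an interior point of $C$. For a small function $h:S\to\mathbb R$, define

$$P=\big\{w\in\mathbb R^d:\ 1+h(x)+w^T(\nu(x)-\bar\nu)\ge0\ \ (x\in S)\big\}.$$

This is the polar of the convex hull of the points $(\bar\nu-\nu(x))/(1+h(x))$. By Lemma 1, it is a polytope with at least $f(C)$ vertices.

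If $q+h$ is constant on $d+2$ given points, an affine dependence among their images under $\nu$ yields a non-trivial linear equation on $h$. If $d+1$ given constraints of $P$ are tight at a common point, a linear dependence among their normals yields a non-trivial linear equation on $1+h$. By choosing $h$ outside finitely many hyperplanes, we therefore ensure that (G) holds and that exactly $d$ constraints are tight at each vertex of $P$. In particular, $P$ is simple.

Following [20], orient the edges of $P$ by a generic linear function. At each vertex, some $d-t$ edges all ascend or all descend. They span a face of dimension $d-t$, of which that vertex is the bottom or the top. So $P$ has at most twice as many vertices as it has faces of dimension $d-t$.

Such a face is determined by its $t$ tight constraints. For any $w$ in the face, the corresponding $t$ points minimise $w^T\nu(x)+h(x)$ over $S$. Since $S$ is the only $n$-fibre, Lemma 2 shows that there are $O(k^{\mu_n})$ possibilities. □

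The product structure is essential here. Suppose that $S$ is replaced by $k^n$ points on the curve $x_i=\tau^{3^i}$, $\tau>0$. The coordinates of $\nu(x)$ are then distinct powers of $\tau$. By Descartes' rule of signs, the hull is a cyclic polytope, and so (3) is attained.

### 4.2 Multiplying facets

For the lower bound, we first disregard the product structure and construct point sets whose lifts have many facets.

A set of $d_m+1$ points in an $m$-dimensional space $L$ is *unisolvent* if no non-zero quadratic on $L$ vanishes on it. Any values prescribed on such a set are taken by a unique quadratic.

**Definition 2** *Let $X$ be a finite subset of an $m$-dimensional space $L$, and let $o\in L\setminus X$ be a reference point. A set $Z\subseteq X$ of size $d_m$ is "good" if $Z\cup\{o\}$ is unisolvent and the quadratic $q_Z$, defined by $q_Z=0$ on $Z$ and $q_Z(o)=-1$, is positive on $X\setminus Z$.*

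Goodness is invariant under affine bijections. It also survives small movements of the points within $L$, because $q_Z$ varies continuously. If $Z\ne X$ is good, then $\nu(Z)$ is affinely independent and is the vertex set of a proper face of $\operatorname{conv}\nu(X)$. That polytope has dimension at most $d_m$, so the face is a facet.

The next lemma adds one dimension and replaces $m$ points by small copies of a set $W$.

**Lemma 3** *Let $L\subset L'$ be vector spaces of dimensions $m-1$ and $m$. Let $\mathcal Z$ be a non-empty family of good subsets of $X\subset L$, with reference point $o$. Suppose that all of them contain an affinely independent set $B=\{b^1,\dots,b^m\}$. Let $W\subset L'$ be a finite set of at least two vectors, no two of which differ by a vector in $L$. Then there are $\epsilon>0$ and $v\in L'$ such that*

$$X'=(X\setminus B)\ \cup\ \bigcup_{j=1}^m(b^j+\epsilon W)\ \cup\ \{v\}$$

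*has a family of $|\mathcal Z|\,(|W|-1)^m$ good subsets in $L'$, with reference point $o$. Each of them contains $Z\setminus B$ for some $Z\in\mathcal Z$.*

**Proof.** Identify $L'$ with $L\times\mathbb R$, with coordinates $(\xi,z)$. The members of $W$ have distinct $z$-coordinates, which form a set $T$. We take $v=(o,\epsilon\rho)$, where $\rho$ is a large number to be chosen.

Divide the $z$-coordinate by $\epsilon$, and let $\epsilon$ tend to zero. The points of $X'$ converge to the distinct points

$$(\xi,0)\ \ (\xi\in X\setminus B),\qquad (b^j,z)\ \ (1\le j\le m,\ z\in T),\qquad (o,\rho).$$

By the remarks after Definition 2, it suffices to find the good sets in this limiting configuration.

Choose $Z\in\mathcal Z$ and, for each $j$, consecutive elements $s_j<s_j'$ of $T$. Let $Z'$ consist of the points $(\xi,0)$ with $\xi\in Z\setminus B$, the $2m$ points $(b^j,s_j)$ and $(b^j,s'_j)$, and the point $(o,\rho)$. Its size is $d_{m-1}+m+1=d_m$, and different choices give different sets. We show that $Z'$ is good when $\rho$ is large.

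Write a quadratic on $L'$ as $Q(\xi,z)=q(\xi)+z\ell(\xi)+\eta z^2$, with $\ell$ affine. It vanishes at $(b^j,s_j)$ and $(b^j,s_j')$ if and only if

$$Q(b^j,z)=\eta(z-s_j)(z-s_j')\quad\text{for all } z. \tag{4}$$

Let $\ell_0$ be the affine function on $L$ with $\ell_0(b^j)=s_j+s_j'$ for all $j$. Let $q_0$ be the quadratic on $L$ with $q_0(b^j)=s_js_j'$ for all $j$ that vanishes on $(Z\setminus B)\cup\{o\}$. The quadratics that vanish on $Z'\setminus\{(o,\rho)\}$ are then exactly

$$Q=\gamma\,q_Z+\eta\,(q_0-z\ell_0+z^2)\qquad(\gamma,\eta\in\mathbb R),$$

and they satisfy $Q(o,0)=-\gamma$. The remaining condition, $Q(o,\rho)=0$, reads

$$\gamma=\eta\,\big(\rho^2-\rho\,\ell_0(o)\big).$$

For large $\rho$, setting $\gamma=0$ forces $Q=0$, so $Z'\cup\{(o,0)\}$ is unisolvent. Setting $\gamma=1$ gives a positive $\eta$ that tends to zero as $\rho$ grows. By (4), $Q$ is then positive at the points $(b^j,z)$ of the configuration that lie outside $Z'$. At a point $(\xi,0)$ with $\xi\in X\setminus Z$, its value is $q_Z(\xi)+\eta q_0(\xi)$, which is positive for small $\eta$.

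Thus $Z'$ is good. There are finitely many sets $Z'$, so one value of $\rho$, and then one value of $\epsilon$, serves for all of them. □

### 4.3 Aligned sets

We will apply Lemma 3 along a chain of subspaces of a hyperplane $H=\{x\in\mathbb R^n:c^Tx=0\}$. The sets $W$ must be large while using few values in each coordinate.

**Definition 3** *A "$K$-cluster" is a set $(G_1\times\cdots\times G_n)\cap H$, where each $G_i\subset\mathbb R$ has at most $K$ elements.*

A single point of $H$ is a $K$-cluster. If $W$ is a $K$-cluster, $b\in H$ and $\epsilon>0$, then so is $b+\epsilon W$. A $K$-cluster inside an $m$-dimensional subspace has at most $K^m$ points. The following lemma nearly attains this at every level of one chain.

**Lemma 4** *There are a vector $c$, whose entries are linearly independent over $\mathbb Q$, and subspaces $L_0\subset\cdots\subset L_{n-1}=H$ with $\dim L_m=m$, such that the following holds. For every $\delta>0$, all sufficiently large $K$ and each $m=1,\dots,n-1$, there is a $K$-cluster $W_m\subset L_m$ with at least $K^{m-\delta}$ members, no two of which differ by a vector in $L_{m-1}$.*

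**Proof.** Choose vectors $c,a^1,\dots,a^{n-1}\in\mathbb R^n$ and scalars $\beta_1,\dots,\beta_{n-1}$ so that all of the numbers involved are algebraically independent over $\mathbb Q$. The $n$ vectors are then linearly independent. Let $L_m$ be the subspace orthogonal to $c,a^{m+1},\dots,a^{n-1}$.

Fix $m$, and put

$$c'=c-\sum_{j>m}\beta_ja^j.$$

Let $E$ be the set of the $e=n(n-m)$ entries of $c',a^{m+1},\dots,a^{n-1}$. Replacing $c$ by $c'$ is an invertible polynomial substitution. So the members of $E$, the scalars $\beta_j$ and the entries of $a^m$ are together algebraically independent. In particular, $R=\mathbb Z[E]$ is a polynomial ring.

Choose a positive integer $\Delta$ with $(n-m)(1+1/\Delta)^e<n-m+\delta$, and let $A=\lfloor K^{1/\Delta^e}\rfloor$. Let $G\subset R$ consist of the polynomials that have degree less than $\Delta$ in each member of $E$ and coefficients in $\{0,\dots,A-1\}$. Then $|G|=A^{\Delta^e}\le K$.

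For $w\in G^n$, consider the $n-m$ numbers $(c')^Tw$ and $(a^j)^Tw$, $j>m$. Each is a polynomial of degree at most $\Delta$ in each member of $E$, with coefficients in $\{0,\dots,nA-1\}$. These numbers determine

$$c^Tw=(c')^Tw+\sum_{j>m}\beta_j\,(a^j)^Tw. \tag{5}$$

Hence $c^Tw$ takes at most $(nA)^{(n-m)(\Delta+1)^e}$ values on $G^n$. Let $w^0\in G^n$ attain the most frequent value, and set $W_m=(G^n-w^0)\cap H$. This is a $K$-cluster, and

$$|W_m|\ \ge\ \frac{A^{n\Delta^e}}{(nA)^{(n-m)(\Delta+1)^e}}.$$

As $K$ grows, the right-hand side is of order $K^{\,n-(n-m)(1+1/\Delta)^e}$, so it eventually exceeds $K^{m-\delta}$.

Any $w\in W_m$ has entries in $R$ and satisfies $c^Tw=0$. Since the $\beta_j$ are algebraically independent over $R$, identity (5) forces $(a^j)^Tw=0$ for all $j>m$. Thus $W_m\subset L_m$.

Finally, the difference of two distinct members of $W_m$ is a non-zero vector with entries in $R$. The entries of $a^m$ are algebraically independent over $R$, so this vector is not orthogonal to $a^m$. It therefore lies outside $L_{m-1}$. □

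### 4.4 Isolating the clusters

A Cartesian product that contains several clusters also contains points that mix their coordinates. Generic translations keep these unwanted points off our hyperplane.

**Lemma 5** *Suppose that the entries of $c$ are linearly independent over $\mathbb Q$, and let $X_1,\dots,X_J$ be $K$-clusters. Then there are arbitrarily small vectors $g^1,\dots,g^J\in H$, a vector $\theta\in\mathbb R^n$, and a set $D\subset\mathbb R$ with $|D|\le nJK$, such that*

$$D^n\cap(\theta+H)=\theta+\bigcup_{j=1}^J(X_j+g^j). \tag{6}$$

**Proof.** Write $X_j=(G_{j1}\times\cdots\times G_{jn})\cap H$, and let

$$D=\bigcup_{j,i}\big(G_{ji}+g^j_i+\theta_i\big).$$

The right-hand side of (6) is clearly contained in the left.

Every $x\in D^n$ has coordinates of the form

$$x_l=w_l+g^{j(l)}_{i(l)}+\theta_{i(l)},\qquad w_l\in G_{j(l),i(l)}\qquad(l=1,\dots,n).$$

There are finitely many choices of $w$ and of the maps $i(\cdot)$ and $j(\cdot)$. For each choice, $c^T(x-\theta)$ is an affine function of $(g^1,\dots,g^J,\theta)\in H^J\times\mathbb R^n$. Pick a point near the origin at which none of these functions vanishes, apart from those that vanish identically.

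Suppose that one of them vanishes identically. Its coefficient of $\theta_i$ is $\sum_{l:\,i(l)=i}c_l-c_i$. Linear independence over $\mathbb Q$ gives $i(l)=l$ for all $l$.

Next, for each $j$, the form $\sum_{l:\,j(l)=j}c_l\,g^j_l$ vanishes for all $g^j\in H$. Its coefficient vector is therefore a multiple of $c$. Since $c$ has no zero entry, the sum runs over either all indices $l$ or none. So $j(l)$ has the same value $j$ for all $l$.

The function now reduces to $c^Tw$. Hence $w\in X_j$ and $x=\theta+w+g^j$, as required. □

### 4.5 The lower bound

Let $r$ be the least positive integer with $r^2>\binom n2$, and define

$$\lambda_n=\sum_{m=r}^{n-1}m^2.$$

For $n\ge3$ we have $2\le r\le n-1$.

**Theorem 2** *Fix $n\ge3$ and $\varepsilon>0$. For all sufficiently large $k$, there is a set $D$ of $k$ integers such that setting $D_1=\cdots=D_n=D$ gives $f(C)\ge k^{\lambda_n-\varepsilon}$.*

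**Proof.** Apply Lemma 4 with $\delta=\varepsilon/n^2$ and $K=\lfloor k/(nd)\rfloor$.

Choose a unisolvent set in $L_{r-1}$. Take one of its points as the reference point, and call the other $d_{r-1}$ points *seeds*. We start with $X$ equal to the set of seeds, and with the family consisting of the single good set $X$.

For $m=r,\dots,n-1$ in turn, do the following. Select $m$ seeds that have not yet been used. Move them slightly within $L_{m-1}$, so that they become affinely independent and all sets in the current family stay good. Then apply Lemma 3, taking these seeds as $B$, with $L=L_{m-1}$, $L'=L_m$ and $W=W_m$. The unused seeds belong to every set in the new family, so the process can continue.

There are enough seeds, because

$$d_{r-1}-\sum_{m=r}^{n-1}m\ =\ r^2-1-\binom n2\ \ge\ 0.$$

At the end we have a set $X\subset H$ whose number of good subsets is at least

$$\prod_{m=r}^{n-1}\big(K^{m-\delta}-1\big)^m.$$

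Since $\delta\sum_{m=r}^{n-1}m\le\varepsilon/2$, this exceeds $k^{\lambda_n-\varepsilon}$ for large $k$.

The set $X$ is a union of $K$-clusters: one for each seed, and one single point for each step. Their number is $d_{r-1}+n-r\le d$. Apply Lemma 5, with translations small enough to preserve all the good sets. This gives a common domain $D$ with $|D|\le k$. For large $k$ we have $|X|>2^n$, and therefore $|D|\ge3$.

The psd inequality $(c^Tx-c^T\theta)^2\ge0$ defines a face $F$ of the corresponding polytope $C$. This face is the convex hull of the image under $\nu$ of the set in (6). Distinct good sets yield distinct facets of $F$, and so

$$f(C)\ge f(F)\ge k^{\lambda_n-\varepsilon}.$$

Finally, list the elements of $D$ with repetitions to obtain $k$ entries, and move them slightly to distinct rational numbers. By Lemma 1, $f(C)$ does not decrease. Multiplying by a common denominator makes the domain integral. □

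By Lemma 1, the same bound holds for all domains sufficiently close to $D$. So the conclusion does not depend on exact arithmetic coincidences, although the construction uses them.

The exponents in Theorems 1 and 2 have the same leading term.

**Corollary 1** *For $k$ sufficiently large in terms of $n$, the maximum of $f(C)$ over all domains of size $k$ is $k^{\alpha n^3+O(n^2)}$, where $\alpha=(4-\sqrt2)/12$.*

**Proof.** Since $r=n/\sqrt2+O(1)$, we have

$$\lambda_n=\frac{n^3-r^3}{3}+O(n^2)=\frac13\Big(1-\frac1{2\sqrt2}\Big)n^3+O(n^2)=\alpha n^3+O(n^2).$$

Also, $t=n^2/4+O(n)$ and $d-d_m=(n^2-m^2)/2+O(n)$ for $0\le m<n$. Therefore

$$\mu_n=n^3\int_0^1\min\Big\{\frac14,\frac{1-\xi^2}2\Big\}\,\mathrm d\xi+O(n^2).$$

The two terms in the minimum are equal at $\xi=1/\sqrt2$. The integral is thus $\frac{\sqrt2}8+\big(\frac13-\frac{5\sqrt2}{24}\big)=\alpha$. □

## 5 The Smallest Number of Facets

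We now prove a lower bound that holds for all domains, and show that equally spaced domains come close to it.

### 5.1 Arbitrary domains

For general domains, a gap inequality need not define a facet. We can nevertheless use one variable to record a hyperplane in the space of the others, in such a way that the hyperplane can be read off from some facet.

**Theorem 3** *For $n\ge2$ and all domains of size $k$, we have $f(C)=\Omega\big(k^{(n-1)^2}\big)$.*

**Proof.** Write $x=(x',x_n)$ and $S'=D_1\times\cdots\times D_{n-1}$. By Beck's theorem, $S'$ spans $\Omega(k^{(n-1)^2})$ hyperplanes of $\mathbb R^{n-1}$. We assign a different facet to each of them.

Fix three consecutive elements $s_0<s_1<s_2$ of $D_n$. Given a spanned hyperplane, write it as $\ell(x')=0$. Choose the sign and scale of the affine function $\ell$ so that its least positive value on $S'$ is $1$. Consider

$$q(x)=(x_n-s_1)\big(x_n-s_0-(s_2-s_0)\ell(x')\big)+\Lambda\,\ell(x')\big(\ell(x')-1\big).$$

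When $\ell(x')=0$, this equals $(x_n-s_0)(x_n-s_1)$. When $\ell(x')=1$, it equals $(x_n-s_1)(x_n-s_2)$. Both expressions are non-negative on $D_n$. At all other points of $S'$ we have $\ell(\ell-1)>0$. So $q$ is valid for large $\Lambda$.

Write $q$ as a positive combination of facet-defining quadratics. Each of them vanishes at all zeros of $q$ in $S$. At least one has a positive coefficient of $x_n^2$, and after scaling it takes the form

$$\hat q(x)=x_n^2-g(x')\,x_n+\tilde q(x'),$$

with $g$ affine. For $x'\in S'$, the roots of $\hat q(x',\cdot)$ are $s_0,s_1$ if $\ell(x')=0$, and $s_1,s_2$ if $\ell(x')=1$. Taking the sum of the roots gives

$$g(x')=s_0+s_1+(s_2-s_0)\,\ell(x')$$

at all such points. These points affinely span $\mathbb R^{n-1}$, so the identity holds everywhere. The facet defined by $\hat q$ therefore determines $\ell$, and hence the hyperplane. □

### 5.2 Equally spaced domains

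Equally spaced domains can be taken to be $\{0,\dots,u\}$, with $u=k-1$. This is the case of integer quadratic programming with box constraints. The following bound is a standard lattice-point estimate, and a slightly stronger one follows from [3]. We include its short proof.

**Proposition 1** *If $D_i\subseteq\{0,\dots,u\}$ for all $i$, then $f(C)=O(u^{n^2+2n})$.*

**Proof.** For each facet, add up $d$ affinely independent vertices of it. Their average lies in the relative interior of the facet, so different facets give different sums. Each sum is an integer vector with $n$ entries in $[0,du]$ and $\binom{n+1}2$ entries in $[0,du^2]$. There are $O(u^{n+n(n+1)})$ such vectors. □

Together with Theorem 3, this gives the following.

**Corollary 2** *For $k$ sufficiently large in terms of $n$, the minimum of $f(C)$ over all domains of size $k$ is $k^{n^2+O(n)}$. The same estimate holds for equally spaced domains.*

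For these domains, the split inequalities alone account for the leading term of the exponent.

**Proposition 2** *If $n\ge2$ and $D_i=\{0,\dots,u\}$ for all $i$, then $\Omega(u^{n^2})$ facets of $C$ are defined by split inequalities.*

**Proof.** Let $\rho=\lfloor u/(4n+8)\rfloor$. Consider the integer points whose coordinates all lie between $\lfloor u/2\rfloor$ and $\lfloor u/2\rfloor+\rho$. By Beck's theorem, they span $\Omega(u^{n^2})$ hyperplanes.

Take one of these, spanned by points $x^1,\dots,x^n$. Write it as $v^Tx=s$, where $v$ has coprime integer entries, and put $w^i=x^i-x^1$. The parallel hyperplane $v^Tx=s+1$ is at distance at most $1$ from $x^1$. It contains an integer point, together with all translates of that point by integer combinations of the $w^i$. So it contains an integer point $\bar x$ with $\|\bar x-x^1\|_\infty\le1+n\rho$.

For large $u$, all the points $x^1+w^i+w^j$ and $\bar x+w^i$ lie in $S$. The former are unisolvent in the first hyperplane. A quadratic that vanishes at them is thus $v^Tx-s$ times an affine function. The latter affinely span the second hyperplane. If the quadratic vanishes at them too, the affine factor is a multiple of $v^Tx-s-1$.

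Hence the split inequality given by $v$ and $s$ defines a facet. Each facet arises in this way from at most two hyperplanes. □

## 6 Comparing the Bounds

We next count the facets obtainable from the families in Subsection 2.1.

**Proposition 3** *For $n\ge2$ and all domains of size $k$, the McCormick, psd, gap, stretched and internal inequalities define $O(k^{n^2})$ facets in total.*

**Proof.** Psd inequalities define no facets [13, Proposition 8]. A stretched inequality can define a facet only if the underlying Boolean inequality does. So the McCormick and stretched inequalities contribute a number that is bounded in terms of $n$.

If (1) defines a facet, both of its hyperplanes are spanned by points of $S$. Otherwise one factor could be replaced by a non-proportional affine function without losing any zeros in $S$. Given one hyperplane, the other is the nearest parallel hyperplane that meets $S$ on one of the two sides. This gives at most $2k^{n^2}$ facets.

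For (2), there are $O(k^n)$ choices of $M$, of the consecutive pairs and of $q$. Once these are fixed, the valid vectors $\delta$ form a polyhedron of dimension at most $n$, defined by $O(k^n)$ inequalities. Different vectors $\delta$ give non-proportional quadratics, since all of them agree with $q$ when $x_i\in\{s_i,s_i'\}$ for $i\in M$. So a facet can arise only from a vertex of this polyhedron. By the Upper Bound Theorem, there are $O(k^{n\lfloor n/2\rfloor})$ vertices. Finally, $n+n\lfloor n/2\rfloor\le n^2$. □

Table 1 lists the exponents of $k$ for a few values of $n$.

| $n$ | All domains, lower: $(n-1)^2$ | Equally spaced, upper: $n^2+2n$ | Worst case, lower: $\lambda_n$ | All domains, upper: $\mu_n$ | Bound (3) |
|---|---|---|---|---|---|
| 6 | 25 | 48 | 41 | 72 | 78 |
| 8 | 49 | 80 | 85 | 158 | 176 |
| 10 | 81 | 120 | 194 | 286 | 320 |
| 25 | 576 | 675 | 3115 | 3822 | 4375 |

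Table 1: Exponents in the bounds on the number of facets.

**Corollary 3** *Consider the domains of Theorem 2 with $\varepsilon=1/2$, and let $k\to\infty$. For $n\ge6$, the proportion of facets defined by the families in Proposition 3 tends to zero. For $n\ge8$, the ratio of $f(C)$ to its value for equally spaced domains of size $k$ tends to infinity.*

**Proof.** The values $\lambda_6,\dots,\lambda_9$ are $41$, $61$, $85$ and $113$. For $n\ge10$ we have $r\le n-3$, and so $\lambda_n\ge3(n-2)^2>n^2+2n$. Thus $\lambda_n>n^2$ for $n\ge6$, and $\lambda_n>n^2+2n$ for $n\ge8$. Now compare Theorem 2 with Propositions 3 and 1. □

## 7 Conclusion

For a fixed number of variables and large finite domains, the spacing of the values can move the exponent in the number of facets from $n^2+O(n)$ to $\frac{4-\sqrt2}{12}n^3+O(n^2)$, and no further in either direction. To leading order, the integer box is the simplest case.

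Several questions remain. The first is to find the lower-order terms in the exponents. For example, Propositions 1 and 2 leave open whether the integer box has $\Theta(u^{n^2})$ facets for every fixed $n$. (For $n=2$ it does, by (3).) The second concerns the threshold on $k$ in Theorem 2. Our proof needs $k$ to be extremely large, and we do not know whether a cubic exponent can occur when $k$ is polynomial in $n$. The third is to find the exponent for other natural domains, such as geometric progressions or independent uniform samples.
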